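# Policy Iteration optimizes PageRank quickly around one hub, but not around two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hollanders, Delvenne and Jungers showed that Policy Iteration (PI) optimizes the PageRank of a node within $f$ iterations when the $f$ edges under control all *leave* the same node. We ask what happens when they all *enter* the same node.

We prove that PI then needs at most $(f+1)(f+2)/2$ iterations, even if edges leaving that node are controlled too. This is tight up to a logarithmic factor. The proof also shows that Howard's algorithm is strongly polynomial on keep-or-replace Markov Decision Processes, with arbitrary transition probabilities and a discount factor that is part of the input.

The result stops at one node. When the controlled edges enter two nodes, PI can need $2^{f/6}$ iterations. Both lower bounds hold on unweighted graphs of polynomial size.

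## Introduction

The PageRank of a node is the long-run frequency with which a random surfer visits it. In PageRank Optimization (PRO), $f$ edges of the graph are *free*, and one decides which of them to activate so as to maximize the PageRank of a target node. Csáji, Jungers and Blondel [CJB14] recast this task as a Markov Decision Process (MDP). They derived from Howard's Policy Iteration (PI) [How60] an algorithm called PageRank Iteration (PRI).

Hollanders, Delvenne and Jungers [HDJ11] conjectured that the number of iterations of PRI is polynomial in $f$. One of their supporting results is a bound of $f$ iterations when the free edges share their tail, which is the situation of a webmaster who edits one page. The mirror situation is just as natural: a webmaster who promotes a product page decides which other pages should link to the home page. The free edges now share their head, which we call a *hub*. The argument of [HDJ11] does not carry over. It relies on switches being final, whereas an edge into a hub can be switched on and off many times.

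General results on PI do not answer the question. The algorithm is strongly polynomial for a fixed discount factor [Ye11, Sch16]. Feinberg and Huang [FH13] obtain a similar result for replacement models in which every action leads to a given state with a fixed positive probability. These bounds blow up as the discount factor tends to one or the probability tends to zero. Without such a parameter, the general bound for $f$ binary choices is $O(2^f/f)$ [HGDJ14].

Exponential examples were found by Fearnley [Fea10], building on Friedmann [Fri09], and extended to discounted MDPs in [HDJ12a]. Exponential behavior for a close variant of PRO is reported in [HDJ12b]. Recently, Zhong and Ye [ZY26] showed that PI is exponential even on deterministic MDPs with two actions per state, although modified rules are strongly polynomial there [Mad02, QXWY26]. For the unmodified algorithm, the closest positive result that we know is the linear bound for optimal stopping, see [BMZ09]. In that problem the payoff for stopping is fixed. The value of a hub, by contrast, depends on all the decisions.

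In this work, we obtain the second row of the following table of worst-case iteration counts.

| The free edges | one node | two nodes |
|---|---|---|
| leave | at most $f$ [HDJ11] | $O(f^2)$ (Remark 2) |
| enter | $O(f^2)$ and $\Omega(f^2/\log f)$ | $2^{\Theta(f)}$ |

The quadratic bound for one hub holds for every MDP in which the only decision is whether to continue or to restart from a common state. This covers keep-or-replace models and the restart formulation of the Gittins index [KV87]. Other strongly polynomial algorithms for that index are classical [VWB85]. To our knowledge, however, no polynomial bound independent of the discount factor was known for PI on this class. The last entry of the table shows that the conjecture of [HDJ11], which we prove for one hub, already fails for two.

Section 1 defines PRO and restart problems. Section 2 translates each into the other while preserving the hubs. Section 3 treats one hub, and Section 4 treats two.

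## 1 Definitions

**PageRank Optimization.** An instance consists of a directed graph, a set $\mathcal F$ of $f$ free edges and a target node $v$. The other edges are *fixed*. As usual, $v$ is split into a node $v_s$ that carries its outgoing edges and an absorbing node $v_t$ that receives its incoming edges. We assume that every node can reach $v_t$ along fixed edges.

A policy is a set $\mu\subseteq\mathcal F$ of active edges. Let $\varphi_i^\mu$ be the expected time that the uniform random walk on the fixed and active edges takes to go from $i$ to $v_t$. The PageRank of $v$ is $1/\varphi^\mu_{v_s}$. From an initial policy $\mu_0$, PRI computes
$$\mu_{t+1}=\{(i,j)\in\mathcal F:\ \varphi_i^{\mu_t}\ge\varphi_j^{\mu_t}+1\}.$$
Its number of iterations is the number of times the policy changes.

**Restart problems.** A restart problem has a finite set $X$ of states, a reward vector $r$, and a nonnegative matrix $P$ with row sums at most one. It also has a set $I\subseteq X$ of *choice states*, and each $i\in I$ has a *hub* $h(i)\in X\setminus I$. We write
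$$Q_i(x)=r_i+\sum_jP_{ij}x_j,\qquad d_i=1-\sum_jP_{ij},$$
so that $d_i$ is the probability of terminating at $i$.

A policy is the set $C\subseteq I$ of choice states that *continue*. The other choice states *restart*. The value $x$ of $C$ solves
$$x_i=x_{h(i)}\quad(i\in I\setminus C),\qquad x_i=Q_i(x)\quad\text{(all other $i$)}.\tag{1}$$
We require every policy to terminate with probability one, which is automatic if all $d_i>0$. For $i\in I$, put
$$u_i=x_i-x_{h(i)},\qquad q_i=Q_i(x)-x_{h(i)}.$$
Thus $u_i=q_i$ if $i$ continues, and $u_i=0$ otherwise. A step of PI replaces $C$ by any $C'$ with
$$\{i\in I:q_i>0\}\subseteq C'\subseteq\{i\in I:q_i\ge0\}.$$
The step is *strict* if $q_i\neq0$ for all $i\in I$.

We use the following standard facts on MDPs in which all policies terminate [BT91]. The Bellman equation has a unique solution. It dominates the value of every policy, and every policy that is greedy for it attains it. Values never decrease along PI, and some value increases at each step until an optimal policy is reached.

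**Remarks.**

1. In a discounted *keep-or-replace* MDP, each state $i$ has one arbitrary action. Its second action earns a reward $k_i$ and draws the next state from a distribution $\nu$ that does not depend on $i$. Add a hub $w$ with $Q_w(x)=\gamma\,\nu^{\top}x$, where $\gamma<1$ is the discount factor, and use the variables $x_i-k_i$. This gives a restart problem with one hub and the same runs of PI. The problem of [KV87] is of this form.
2. Suppose that the free edges leave $k$ nodes. Every hitting time is then an affine function of the hitting times of these nodes, with coefficients that do not depend on the policy. So $\mu_{t+1}$ is determined by the signs of $f$ fixed affine functions on $\mathbb R^k$. For fixed $k$ there are $O(f^k)$ sign patterns, hence $O(f^k)$ iterations.
3. Our lower bounds use a specified initial policy and, like the conjecture, a walk without zapping. With a fixed zapping probability, PRI is known to run in polynomial time [HDJ11].

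## 2 Comparison between PRO and restart problems

In this section, we show that the two models have the same runs. We say that a restart problem has *precision* $D$ if all $d_i>0$, all entries of $P$ and $r$ are multiples of $2^{-D}$, and all $|r_i|\le2^D$.

**Theorem 1.**

*(a) Let $H$ be a set of nodes of a PRO instance, not containing $v_t$, that contains an endpoint of every free edge. Then there is a restart problem with $f$ choice states and hubs in $H$ such that every run of PRI is a run of PI.*

*(b) Consider a restart problem with $m$ states and precision $D$. There is a PRO instance on an unweighted simple digraph with $O(m^2D^2)$ nodes, whose free edges are the pairs $(i,h(i))$ for $i\in I$, on which PRI reproduces every strict step of PI. Active edges correspond to restarting states.*

*Proof.* **From PRO to restart problems.** Following [CJB14], we use one state for each node other than $v_t$ and one choice state for each free edge. Put $x_i=-\varphi_i$, and let $\deg(i)$ count all edges leaving $i$, active or not. The hitting times satisfy
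$$\deg(i)\,x_i=\sum_{(i,j)\text{ fixed}}(x_j-1)+\sum_{e=(i,j)\in\mathcal F}\xi_e,$$
where $\xi_e=x_j-1$ if $e$ is active and $\xi_e=x_i$ otherwise. Let $e=(i,j)$ be a free edge.

- If $i\in H$, set $x_e=\xi_e$, $h(e)=i$ and $Q_e(x)=x_j-1$. Activating $e$ means continuing, and $q_e=\varphi_i-\varphi_j-1$.
- Otherwise $j\in H$. Set $x_e=\xi_e+1$, $h(e)=j$ and $Q_e(x)=x_i+1$. Activating $e$ means restarting, and $q_e=-(\varphi_i-\varphi_j-1)$.

Dividing the equation of node $i$ by $\deg(i)$ defines $Q_i$. All policies terminate thanks to the fixed edges, and the update of PRI is a step of PI.

**From restart problems to PRO.** We first turn rewards into positive costs. Let $K=2^{2D+1}$, $c_i=Kd_i-r_i$ and $y_i=K-x_i$. Then $0<c_i\le 2^{2D+2}$, the vector $y$ solves (1) with $c$ in place of $r$, and
$$-q_i=c_i+(Py)_i-y_{h(i)}.$$

We use two standard gadgets made of fixed edges.

A *coin* realizes a distribution on $s$ outcomes whose probabilities are multiples of $2^{-j}$, in the manner of [KY76]. Take a complete binary tree of depth $j$, allot consecutive leaves to each outcome, and contract every subtree with a single outcome to a leaf. Then link each leaf to its outcome. The coin has $O(sj)$ nodes and is crossed in at most $j+1$ steps.

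A *delay* is a path $a_0\to\dots\to a_{j+3}$ with extra edges from $a_1,\dots,a_j$ back to $a_0$. The mean time $T_l$ from $a_0$ to $a_l$ satisfies $T_1=1$ and $T_{l+1}=2(T_l+1)$ for $1\le l\le j$. The delay is therefore crossed in mean time $3\cdot2^j$. Delays can be put in series.

Let $k\ge D$ be an integer to be chosen, $\varepsilon=2^{-k}$ and $M=3\varepsilon^{-3}$. For each state $i$ we create nodes $i$ and $i'$, connected as follows.

- From $i'$, the walk crosses delays of total mean $Mc_i$. It then crosses a coin that leads to node $j$ with probability $P_{ij}$ and to $v_t$ with probability $d_i$.
- If $i\notin I$, the only edge leaving $i$ goes to $i'$.
- If $i\in I$, node $i$ has the free edge $(i,h(i))$ and one fixed edge. The fixed edge enters a coin that leads to $i'$ with probability $\varepsilon$ and back to $i$ otherwise.

Finally, $v_s$ points to every node $i$. The graph has $O(mDk+m^2D)$ nodes, and each of them reaches $v_t$ along fixed edges.

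Fix a policy. Let $\psi_i=\varphi_i/M$ for $i\in X$, and let $R_i=c_i+(P\psi)_i$. After division by $M$, the time spent in a coin or on a single edge is $O(\varepsilon^2)$. Hence, with absolute implied constants,
$$\begin{aligned}
\psi_i&=R_i+O(\varepsilon^2)&&\text{if } i\notin I,\\
\psi_i&=\varepsilon R_i+(1-\varepsilon)\psi_i+O(\varepsilon^2)&&\text{if $(i,h(i))$ is inactive},\\
2\psi_i&=\psi_{h(i)}+\varepsilon R_i+(1-\varepsilon)\psi_i+O(\varepsilon^2)&&\text{if $(i,h(i))$ is active}.
\end{aligned}$$
The last two lines give, respectively,
$$\psi_i=R_i+O(\varepsilon),\qquad \psi_i-\psi_{h(i)}=\frac{\varepsilon}{1+\varepsilon}\big(R_i-\psi_{h(i)}+O(\varepsilon)\big).\tag{2}$$

So $\psi$ solves the linear system that defines $y$, up to a residual $O(\varepsilon)(2^{2D}+\|\psi\|_\infty)$. The inverse matrix of this system has norm at most $2^{D+1}$, because restarts are never consecutive and every other step terminates with probability at least $2^{-D}$. It follows that $\|y\|_\infty=O(2^{3D})$, and that $\|\psi-y\|_\infty=O(\varepsilon2^{4D})$ once $k-D$ exceeds an absolute constant.

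By (2), whether or not the edge is active, $\varphi_i-\varphi_{h(i)}-1$ is a positive multiple of
$$R_i-\psi_{h(i)}+O(\varepsilon)=-q_i+O(\varepsilon2^{4D}).$$
The determinant of the system is at most $2^m$ in absolute value. By Cramer's rule, a nonzero $q_i$ therefore satisfies $|q_i|\ge2^{-m-(m+1)D}$. For a suitable $k=O(mD)$, PRI thus activates $(i,h(i))$ when $q_i<0$ and deactivates it when $q_i>0$. ∎

## 3 Applying Policy Iteration with one hub

We start with the upper bound. Individual switches need not be final. We show instead that the run splits into at most $f+1$ phases, and that within a phase the states settle in a fixed order.

**Theorem 2.** *On a restart problem with one hub and $f$ choice states, PI reaches an optimal policy within $f(f+3)/2$ steps, from any initial policy and with any tie-breaking. If every free edge of a PRO instance enters or leaves the same node $w$, then PRI takes at most $(f+1)(f+2)/2$ iterations.*

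*Proof.* Let $w$ be the hub and $\lambda=x_w$. Extend the notation $u_i=x_i-\lambda$ and $q_i=Q_i(x)-\lambda$ to all states. Then
$$q=r-\lambda d+Pu.\tag{3}$$
Write $C_t,\lambda_t,u^t,q^t$ for these objects at time $t$. The sequence $\lambda_t$ is nondecreasing.

We now treat $\lambda$ as a free parameter, as in Whittle's retirement argument [Whi80]. Let $u(C,\lambda)$ be the vector that vanishes on $\{w\}\cup(I\setminus C)$ and satisfies $u_i=r_i-\lambda d_i+(Pu)_i$ elsewhere. It is well defined because the policy $I$ terminates, so that $P$ has spectral radius less than one. It is affine and nonincreasing in $\lambda$, and $u^t=u(C_t,\lambda_t)$.

For fixed $\lambda$, the vectors $u(C,\lambda)$ are the policy values of an optimal stopping problem. Let $u^*(\lambda)$ be its optimal value, and put
$$q^*(\lambda)=r-\lambda d+Pu^*(\lambda),\qquad A(\lambda)=\{i\in I:q_i^*(\lambda)\ge0\}.$$
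Then $u^*(\lambda)=u(A(\lambda),\lambda)$.

***Claim 1:*** *We have $A(\lambda_{t+1})\subseteq A(\lambda_t)$ and $C_{t+1}\subseteq A(\lambda_t)$. If $u^t=u^*(\lambda_t)$, then $C_t$ is optimal.*

The first inclusion holds because $q^*$ is nonincreasing in $\lambda$, and the second because $q^t\le q^*(\lambda_t)$. If $u^t=u^*(\lambda_t)$, then $u_i^t=\max(0,q_i^t)$ for all $i\in I$. The value of $C_t$ then solves the Bellman equation of the restart problem. This proves the claim.

A *phase* is a maximal interval of times at which $C_t$ is not optimal and $A(\lambda_t)$ equals a given set $A$. Fix a phase. Let $Y$ consist of $A$ and of the states outside $I\cup\{w\}$, and let $P_Y$ be the restriction of $P$ to $Y$.

During the phase, the vector $g^t=u^*(\lambda_t)=u(A,\lambda_t)$ vanishes outside $Y$. On $Y$ it has the form
$$g^t=a+s_t\tau,\qquad \tau=(\mathrm{Id}-P_Y)^{-1}d\ge0.$$
Here $a$ is the last vector $g^t$ of the phase, and $s_t\geq0$ is the distance from $\lambda_t$ to its last value in the phase. Note that $a_i\ge0$ for $i\in A$. For $\varepsilon>0$, define on $Y$
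$$\sigma=(\mathrm{Id}-P_Y)^{-1}\mathbf 1,\qquad z=\tau+\varepsilon\sigma.$$
Then $z>0$ and $P_Yz<z$ in every coordinate.

***Claim 2:*** *For small enough $\varepsilon$, there is a single ordering of $A$ along which $g_i^t/z_i$ is nonincreasing at every time $t$ of the phase.*

For $i,j\in A$ we have
$$g_i^tz_j-g_j^tz_i=(a_i\tau_j-a_j\tau_i)+\varepsilon(g_i^t\sigma_j-g_j^t\sigma_i).$$
If the first bracket is nonzero, it determines the sign at all the finitely many times of the phase, provided $\varepsilon$ is small. If it is zero, then $(a_i,\tau_i)$ and $(a_j,\tau_j)$ are multiples of one nonnegative vector. Hence $g_i^t=\alpha G_t$ and $g_j^t=\beta G_t$ for constants $\alpha,\beta$ and some $G_t\ge0$. The left side then equals $G_t(\alpha z_j-\beta z_i)$.

In neither case does the left side take both a positive and a negative value. Sorting $A$ by decreasing $\sum_tg_i^t/z_i$ proves the claim.

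***Claim 3:*** *Let $t$ be a time of the phase with $C_t\subseteq A$. Then $C_t\ne A$. If $j$ is the first state of $A\setminus C_t$, then $C_{t+1}$ contains $j$ and all states of $A$ that precede $j$.*

If $C_t=A$, then $u^t=g^t$, and $C_t$ would be optimal by Claim 1. So $j$ exists. Let $\theta=g_j^t/z_j\ge0$ and $e=g^t-u^t\ge0$.

The vector $e$ vanishes outside $Y$. On $A\setminus C_t$ we have $e_i=g_i^t\le\theta z_i$ by Claim 2, and on the rest of $Y$ we have $e_i=(P_Ye)_i$. Therefore
$$(e-\theta z)^+\le P_Y\,(e-\theta z)^+\quad\text{on }Y.$$
Iterating this inequality gives $e\le\theta z$. In particular $\theta>0$, since otherwise $e=0$ and $C_t$ would be optimal. For $i=j$ and for every $i\in A$ before $j$, we obtain
$$q_i^t=g_i^t-(P_Ye)_i\ \ge\ \theta\big(z_i-(P_Yz)_i\big)\ >\ 0.$$
This proves the claim.

By Claim 3, a phase contains at most $|A|$ times with $C_t\subseteq A$. By Claim 1, only the first time of the phase can violate this inclusion, and it cannot do so if $A=I$. Different phases have sets $A$ of different sizes. The number of non-optimal policies in the run is thus at most
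$$f+\sum_{k=0}^{f}k=\frac{f(f+3)}2.$$

For PRO with $w\ne v$, apply Theorem 1(a) with $H=\{w\}$. Once the hitting times are optimal, the policy changes at most once more, which gives the stated bound. If $w=v$, the free edges that enter $v_t$ are active from the first update on. If there are any, we treat them as fixed after that update, which lowers $f$. We then take $H=\{v_s\}$. ∎

By Remark 1, Howard's algorithm solves every keep-or-replace MDP with $n$ states within $n(n+3)/2$ steps, whatever the discount factor. Each step solves one linear system in the input data, so the algorithm is strongly polynomial on this class.

We next show that the bound is nearly attained. The example has a logarithmic number of *lanes*, which PI can only open one state at a time. Whenever all lanes are open, a *fuse* blows and closes a new subset of them.

**Theorem 3.** *For infinitely many $f$, there is an unweighted PRO instance of size polynomial in $f$, whose $f$ free edges all enter the same node, on which PRI takes at least $(\frac19-o(1))\,f^2/\log_2f$ iterations.*

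*Proof.* Let $n\ge2$, $N=2^n-1$ and $L=\lceil N/n\rceil$. For $1\le a\le N$, define $Z_a\subseteq\{0,\dots,n-1\}$ by $a=\sum_{l\in Z_a}2^l$. We build a restart problem with a hub $w$ and the following choice states:

- fuses $s_1,\dots,s_{N-1}$;
- ballasts $b_1,\dots,b_N$;
- lane states $(l,j)$, for $0\le l<n$ and $1\le j\le L$.

Thus $f=nL+2N-1=(3+o(1))N$.

Let $\varepsilon=2^{-cn}$ for a large integer constant $c$, and let $\delta=\varepsilon^{4N}$. In this proof, $O(\cdot)$ hides factors polynomial in $N$ that do not depend on $c$. We specify the problem in the form (3):
$$\begin{aligned}
q_{s_a}&=\varepsilon-\lambda\varepsilon^{4(N-a)},\\
q_{b_a}&=1-\lambda\varepsilon^{4(N-a)+2},\\
q_{l,1}&=1+\sum_{a<N:\ l\in Z_a}u_{s_a}-\lambda\delta,\\
q_{l,j}&=u_{l,j-1}-\lambda\delta\qquad(j\ge2),\\
q_w&=\sum_l2^lu_{l,L}+\sum_au_{b_a}-N+\tfrac12-\lambda\delta.
\end{aligned}$$
For each policy, $\lambda$ is determined by the equation $q_w=0$.

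The coefficients become probabilities after a rescaling that changes no sign. List the states so that each equation involves only earlier states, and multiply the $q$ and $u$ of the $k$-th state by $2^{-(n+2)k}$. In each row, the coefficients of the $u$'s and of $-\lambda$ now sum to at most one. We give the remaining probability to the transition to $w$, which does not affect (3) since $u_w=0$. The resulting problem has precision $O(f\log f)$. We compute with the unscaled equations.

For $0\le j\le L$, let $C(a,j)$ be the policy in which the following states continue:

- the fuses $s_1,\dots,s_{a-1}$ and the ballasts $b_1,\dots,b_a$;
- all states of the lanes $l\notin Z_a$;
- the first $j$ states of each lane $l\in Z_a$.

Let $C(a,L+1)=C(a,L)\setminus\{b_a\}$. We show that, for $a\ge2$, PI makes the strict steps
$$C(a,0)\to C(a,1)\to\dots\to C(a,L+1)\to C(a-1,0).\tag{4}$$

Among the continuing fuses and ballasts, call *leading* the one whose equation has the largest coefficient of $-\lambda$. It is $b_a$ if $j\le L$, and $s_{a-1}$ if $j=L+1$. Let $y$ be $\lambda$ times that coefficient. The term $\lambda\delta$ and the $\lambda$-terms of the other continuing states are at most $\varepsilon^2|y|$ in absolute value. Up to an error $O(\varepsilon)(1+|y|)$, the equation $q_w=0$ reads as follows.

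| Policy | Equation | Value of $y$, up to $O(\varepsilon)$ |
|---|---|---|
| $j<L$ | $(N-a)+(a-y)=N-\frac12$ | $\frac12$ |
| $j=L$ | $N+(a-y)=N-\frac12$ | $a+\frac12$ |
| $j=L+1$ | $N-(a-1)y+(a-1)=N-\frac12$ | $1+\frac1{2(a-1)}$ |

In all three cases $\lambda>0$. A restarting fuse or ballast has $q\le1-y\varepsilon^{-2}<0$. A continuing one that is not leading has $q\ge\varepsilon-\varepsilon^2y>0$. So only the leading state and the lane states can switch.

- ***Case 1:*** $j<L$. We have $q_{b_a}=1-y>0$. A lane state has $q=1+O(\varepsilon)$ if all earlier states of its lane continue. Otherwise its immediate predecessor restarts, and $q=-\lambda\delta<0$. The next policy is $C(a,j+1)$.
- ***Case 2:*** $j=L$. All lane states have $q=1+O(\varepsilon)$, while $q_{b_a}=1-y<0$. The next policy is $C(a,L+1)$.
- ***Case 3:*** $j=L+1$. We have $q_{s_{a-1}}=\varepsilon-y<0$. Every state of a lane in $Z_{a-1}$ has $q=1-y+O(\varepsilon)<0$, and the other lane states have $q=1+O(\varepsilon)$. The next policy is $C(a-1,0)$.

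This proves (4). Starting from $C(N,0)$, PI makes at least $(N-1)(L+2)\ge N(N-1)/n$ strict steps. Theorem 1(b) transfers them to PRI. ∎

For $n=3$, the construction gives at least 30 iterations with 22 free edges. The experiments of [HDJ11] found no instance with more than $f$ iterations.

## 4 The case of two hubs

With two hubs, both values still increase, but their difference can oscillate. We use this oscillation to keep short cycles from closing until a binary counter needs them. The idea of storing a bit in a cycle that PI is distracted from closing is due to Friedmann [Fri09] and Fearnley [Fea10]. The new point is that a single number, the difference between the hubs, can drive all the cycles, while each state only chooses whether to restart.

**Theorem 4.** *For every $n\ge1$ and $f=6n+6$, there is an unweighted PRO instance with $O(f^4\log^2f)$ nodes and $f$ free edges, each entering one of two nodes, on which PRI takes at least $4(2^n-1)\ge2^{f/6}$ iterations.*

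*Proof.* We first describe a Boolean network that counts, and then a restart problem that simulates it.

**The network.** There are $3n+3$ Boolean variables: $\alpha_i,\beta_i,c_i$ for $1\le i\le n$, and $p_1,p_2,p_3$. The $i$-th bit of the counter is $b_i=\alpha_i\beta_i$. The variable $c_i$ is a delayed copy of $b_i$, and the $p_j$ form a clock. The *signals* are
$$b_n,\ c_n,\ b_{n-1},\ c_{n-1},\ \dots,\ b_1,\ c_1,\ p_1,\ p_2,\ p_3,$$
with ranks $1,\dots,R=2n+3$ in this order. Each signal $\sigma$ has a test $T_\sigma$ that involves only signals of smaller rank:
$$T_{b_i}=1-2\sum_{j>i}(b_j-c_j),\qquad T_{c_i}=2b_i-1,$$
$$T_{p_1}=2\sum_j(b_j-c_j)-1,\qquad T_{p_2}=2p_1-1,\qquad T_{p_3}=2p_2-1.$$
We also put
$$S=4p_1+2p_3-2-\sum_j2^{-j}b_j,\qquad \theta_i=1-2^{1-i}-2^{-n-1},\qquad S_i=S+\theta_i.$$
Every $T_\sigma$ is an odd integer with $|T_\sigma|\le2n+1$. Every $S_i$ is an odd multiple of $2^{-n-1}$ with $|S_i|\le5$.

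All variables are updated simultaneously. With $[\cdot]$ denoting a truth value, each $\sigma\in\{c_i,p_j\}$ becomes $[T_\sigma>0]$, and
$$\alpha_i\leftarrow\begin{cases}[T_{b_i}>0]&\text{if }\beta_i=1,\\ [S_i>0]&\text{if }\beta_i=0,\end{cases}\qquad
\beta_i\leftarrow\begin{cases}[T_{b_i}>0]&\text{if }\alpha_i=1,\\ [S_i<0]&\text{if }\alpha_i=0.\end{cases}\tag{5}$$

We read $b$ and $c$ as integers in which digit $i$ has weight $2^{i-1}$. Let $\Gamma(N)$ be the configuration with $b=c=N$, with $(p_1,p_2,p_3)=(0,1,0)$, and with $(\alpha_i,\beta_i)=(1,0)$ whenever $b_i=0$.

***Claim 1:*** *For $0\le N<2^n-1$, four updates lead from $\Gamma(N)$ to $\Gamma(N+1)$.*

Let $m$ be the position of the lowest zero digit of $N$, and write $\Sigma=\sum_j2^{-j}b_j$. We always have $|\theta_i-\Sigma|<1$. Hence all $S_i$ are negative when $p_1=p_3=0$, and all are positive when $p_1=1$.

When $b=N$ and the clock is $(0,0,1)$, we have $S_i=\theta_i-\Sigma$ and
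$$1-2^{1-m}\le\Sigma\le1-2^{-m}-2^{-n}.$$
Hence $S_m<0$, while $S_i>0$ for $i>m$.

Each row of the following table now results from the previous one by the update rules.

| $b$ | $c$ | clock | $(\alpha_i,\beta_i)$ where $b_i=0$ | sign of $T_{b_i}$ | sign of $S_i$ |
|---|---|---|---|---|---|
| $N$ | $N$ | $010$ | $(1,0)$ | $+$ | $-$ |
| $N$ | $N$ | $001$ | $(0,1)$ | $+$ | $-$ for $i=m$, $+$ for $i>m$ |
| $N+2^{m-1}$ | $N$ | $000$ | $(1,0)$ | $-$ for $i<m$, $+$ for $i\ge m$ | $-$ |
| $N+1$ | $N+2^{m-1}$ | $100$ | $(0,0)$ for $i<m$, $(0,1)$ for $i>m$ | $+$ | $+$ |
| $N+1$ | $N+1$ | $010$ | $(1,0)$ | | |

This proves the claim.

**The restart problem.** Each Boolean variable $\sigma$ is represented by two *twin* choice states $\sigma^+$ and $\sigma^-$, so that $f=6n+6$. There are two further states, $w_1$ and $w_2$. The states $\beta_i^\pm$ have hub $w_2$, and all other choice states have hub $w_1$. A configuration is encoded by the policy in which both twins continue if their variable is $1$, and both restart if it is $0$.

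Let $\rho$ be the largest power of two not exceeding $1/(16f)$, and put
$$\eta=\rho^{R+1},\qquad\varepsilon=2^{-n-4}\eta,\qquad\gamma=1-\varepsilon.$$
The *reading* of a signal $\sigma$ of rank $k$ is the linear form $\rho^{-k}(x_{\sigma^+}-x_{\sigma^-})$. For $\sigma=b_i$, we use the twins $\alpha_i^\pm$ in this formula. Let $\hat T_\sigma(x)$ and $\hat S(x)$ be the affine forms obtained from $T_\sigma$ and $S$ by replacing each signal with its reading. Put
$$\ell_\sigma^\pm=\rho^k\big(\hat T_\sigma\pm\tfrac12\big),\qquad B=8\rho\sum_{i\in I}x_i.$$
The problem is defined by
$$\begin{aligned}
Q_{w_1}&=B,\qquad Q_{w_2}=B+\eta\hat S,\\
Q_{\sigma^\pm}&=B+\ell_\sigma^\pm\qquad\text{for }\sigma\in\{c_i,p_j\},\\
Q_{\alpha_i^\pm}&=\gamma\,(x_{\beta_i^\pm}+\eta\theta_i)+\varepsilon\,(B+\ell_{b_i}^\pm),\\
Q_{\beta_i^\pm}&=\gamma\,(x_{\alpha_i^\pm}-\eta\theta_i)+\varepsilon\,(B+\eta\hat S+\ell_{b_i}^\pm).
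\end{aligned}$$

Since tests involve only signals of smaller rank, the coefficients of $x$ in $\ell_\sigma^\pm$ are at most $2\rho$ in absolute value. Those in $\eta\hat S$ are at most $4\rho$. In both forms they sum to zero. It follows that every $Q_i$ has nonnegative coefficients, whose sum is either $8\rho f\le\frac12$ or $\gamma+8\rho f\varepsilon<1$. We have thus defined a restart problem, and its precision is $O(f\log f)$.

***Claim 2:*** *At the value $x$ of a policy that encodes a configuration, the readings of $c_i$ and $p_j$ are exact, and the reading of $b_i$ is within $\varepsilon$ of $b_i$.*

Let $k$ be the rank of the signal. For $c_i$ and $p_j$, the values of the twins differ by $\rho^k$ if they continue, and by $0$ if they restart. For $b_i$, let $\Delta_\alpha=x_{\alpha_i^+}-x_{\alpha_i^-}$ and $\Delta_\beta=x_{\beta_i^+}-x_{\beta_i^-}$. By (1),
$$\Delta_\alpha=\alpha_i(\gamma\Delta_\beta+\varepsilon\rho^k),\qquad\Delta_\beta=\beta_i(\gamma\Delta_\alpha+\varepsilon\rho^k).$$
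The reading $\rho^{-k}\Delta_\alpha$ is therefore $1$ if $(\alpha_i,\beta_i)=(1,1)$, is $\varepsilon$ if $(\alpha_i,\beta_i)=(1,0)$, and is $0$ if $\alpha_i=0$. This proves the claim.

***Claim 3:*** *From such a policy, PI makes a strict step that performs one update of the network.*

By Claim 2, $|\hat T_\sigma-T_\sigma|\le2n\varepsilon\le\frac14$ and $|\hat S-S|\le\varepsilon\le2^{-n-2}$. Hence both numbers $\ell_\sigma^\pm$ have the sign of $T_\sigma$, and $s_i:=\eta(\hat S+\theta_i)$ has the sign of $S_i$. Moreover,
$$4\varepsilon\le|s_i|\le6\eta<\rho^R/4\le|\ell_\sigma^\pm|\le1.\tag{6}$$

We have $x_{w_1}=B$ and $x_{w_2}=B+\eta\hat S$. For $\sigma\in\{c_i,p_j\}$, this gives $q_{\sigma^\pm}=\ell_\sigma^\pm$, so both twins are updated correctly.

Now fix $i$ and one of the two superscripts. Abbreviate $\alpha_i^\pm,\beta_i^\pm,\ell_{b_i}^\pm,s_i$ to $\alpha,\beta,\ell,s$. Subtracting the values of the hubs gives
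$$q_\alpha=\gamma(u_\beta+s)+\varepsilon\ell,\qquad q_\beta=\gamma(u_\alpha-s)+\varepsilon\ell.$$
If $\beta$ restarts, then $q_\alpha=\gamma s+\varepsilon\ell$, which has the sign of $s$ by (6). If $\beta$ continues, then $u_\beta=q_\beta$, and so
$$q_\alpha-\gamma^2u_\alpha=\varepsilon\big(\gamma s+(1+\gamma)\ell\big).$$
The left side is $q_\alpha$ or $(1-\gamma^2)q_\alpha$, and the right side has the sign of $\ell$ by (6). So $q_\alpha$ has the sign of $\ell$. This is rule (5) for $\alpha_i$. Exchanging $\alpha$ with $\beta$ and $s$ with $-s$ gives the rule for $\beta_i$. None of these quantities vanishes, which proves the claim.

By Claims 1 and 3, PI makes $4(2^n-1)$ strict steps from the policy that encodes $\Gamma(0)$, and each of them changes the policy. Theorem 1(b), with $m=f+2$ and $D=O(f\log f)$, gives the required PRO instance. ∎

Two questions remain open. One is the logarithmic gap between Theorems 2 and 3. The other is the mixed case, in which every free edge enters one given node or leaves another.
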